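# Tight Limits on Participation Privacy for One-Round Exact Aggregation Under Unreliable Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative secure aggregation, each of $K$ clients sends a masked update to $s$ neighbors and then one message to a server, which must recover the sum of all updates. Inter-client links fail independently with probability $p$, and uplinks with probability $q$. We ask how well such a one-round protocol can hide from the server which neighbor heard which client.

Under worst-case $(\epsilon,\delta)$-differential privacy for a single link, there is a floor
$$\epsilon^\star=\ln\Big(1+\frac{q}{(1-p)(1-q)}\Big).$$
Suppose $\delta=o(1/s)$ and the updates are real-valued, or quantized with dimension large compared with $s$. Then every protocol with $\epsilon\le\epsilon^\star$ fails with probability tending to one as $K$ grows, whatever its code, keys and message lengths. For quantized updates and dealer-distributed keys, we attain every $\epsilon>\epsilon^\star$ with $O(\log(K/\delta))$ neighbors and packets per client.

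If leakage is instead averaged over the network, the floor is replaced by a sharp threshold on $s$. For high-dimensional quantized updates, the entire link pattern can be hidden above $s=\ln K/C$ and cannot be hidden below it. Here $C$ is the Chernoff information between $\mathrm{Ber}(1-q)$ and $\mathrm{Ber}(p(1-q))$.

## I. Introduction

### A. Backgrounds

A federated learning server that loses some uplinks can still obtain the exact aggregate if clients relay for one another. Weng, Ren, Zhao, Xiao and Skoglund [1] combine gradient coding [3] with zero-sum masks for this purpose. Their protocol, SecCoGC, uses one inter-client exchange and one uplink transmission, without feedback.

Their threat model protects the updates and also *participation*, meaning whether client $j$ was heard by relay $k$. In a wireless network, this bit can reveal which devices are near each other.

The participation guarantees in [1, Theorems 3 and 5] have two limitations. First, the parameter $\epsilon$ grows like $\sqrt D$ in the model dimension $D$ and does not vanish as the mask power increases. Second, each guarantee concerns one partial sum, or one prescribed combination of partial sums. Inference from all of them is left open there.

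This paper determines how far participation privacy against the server's full view can be improved by any protocol with the same communication pattern.

**Table I. Participation guarantees for exact aggregation.**

| Result | Server observes | Other links | Guarantee | Converse |
|---|---|---|---|---|
| SecCoGC [1] | one linear combination | averaged | $\epsilon$ grows like $\sqrt D$ | none |
| Theorems 1, 2 | all messages | worst case | every $\epsilon>\epsilon^\star$ | matching |
| Theorem 3 | all delivered messages | averaged | $\epsilon=0$, whole pattern hidden | matching in $s$ |

### B. Related Works

**Private collaborative relaying.** The closest work besides [1] is that of Saha et al. [2]. They study the anonymity of participating nodes in a relaying scheme for noisy mean estimation. Both papers analyze particular mechanisms. We know of no earlier converse for participation privacy in this model.

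**Aggregation through relays.** Communication and key rates for protecting the inputs are studied in [4]–[6]. The link pattern is not the protected object there. In [6] and [7], relays explicitly report it to the server.

**Non-interactive and topology-hiding computation.** In ad hoc private simultaneous messages [8], a referee holding surplus messages can run its decoder on subsets of them. Both of our converses start from this known observation. Moran, Orlov and Richelson [9] show that topology hiding is impossible against aborting parties who can disconnect the network. Our server is passive, the failures are random, and the limits are quantitative.

**Borrowed tools.** Our protocol combines randomized response [10], polynomial and packed secret sharing [11], [12], and the coefficient headers of random network coding [13]. The first converse compares pivotal probabilities, in the spirit of Russo's formula [14]. Chernoff-type thresholds at logarithmic degree are familiar from community recovery [15].

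### C. Our Contributions

**(C1)** We prove the floor $\epsilon^\star$ for arbitrary one-round protocols with small $\delta$ and real-valued or high-dimensional updates (Theorem 1). When $D$ is large compared with $s$, the floor persists even if the sum is needed only to within half of one client's clipping radius.

**(C2)** For quantized updates and dealer-distributed keys, we attain every $\epsilon>\epsilon^\star$, independently of $D$ (Theorem 2). The server learns either the sum or nothing about the updates. For polynomially small $\delta$, $D\ge 2s$ and $s$ at least a large multiple of $\ln K$, the optimum is $\epsilon^\star+\Theta(\sqrt{\ln K/s})$ (Corollary 1).

**(C3)** For network-averaged leakage and high-dimensional quantized updates, we find the number of neighbors needed to hide the whole pattern, including its leading constant (Theorem 3). On the cyclic network of [1], a bounded number of packets per client suffices.

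## II. System Model and Preliminaries

Logarithms are natural, and $d(a\|b)$ is the binary relative entropy. All maps are measurable.

### A. Communication and Network Model

Client $j\in[K]$ transmits to a set $\mathcal V_j\subseteq[K]\setminus\{j\}$ of $s$ relays, where $1\le s\le K-2$. Every client belongs to exactly $s$ of these sets. The *cyclic network* has $\mathcal V_j=\{j-1,\dots,j-s\}$ modulo $K$.

Fix $p,q\in(0,1)$ and put $\rho=1-p$ and $\gamma=1-q$. The link from $j$ to $k\in\mathcal V_j$ has state $\tau_{k,j}\sim\mathrm{Ber}(\rho)$, and $\tau$ is the pattern of all these states. The set $A$ of clients with a working uplink contains each client with probability $\gamma$. All links are independent.

The floor $\epsilon^\star$ is the solution of
$$\gamma\,(p+\rho e^{\epsilon^\star})=1. \tag{1}$$

### B. One-Round Protocols

Client $k$ holds $x_k\in\mathcal X\subseteq\mathbb R^D$, and the target is $\Sigma(x)=\sum_kx_k$. A random variable $\omega$, independent of the updates and links, collects all keys and coins. After the inter-client exchange, client $k$ sends
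$$M_k=f_k\big(\omega,\ x_k,\ (\tau_{k,j},\,\tau_{k,j}x_j)_{j:\,k\in\mathcal V_j}\big). \tag{2}$$
The functions $f_k$ and their ranges are unrestricted, so (2) covers every choice of masks and inter-client messages.

The server may hold a key $\omega_0$, which is a function of $\omega$. For $B\subseteq[K]$, write
$$V_B=(\omega_0,\ B,\ (M_k)_{k\in B}).$$
The server observes $V_A$ and outputs $g(V_A)\in\mathbb R^D\cup\{\bot\}$.

Given a tolerance $r\ge0$, we say that $B$ *decodes* if $g(V_B)\ne\bot$ and $\|g(V_B)-\Sigma(x)\|\le r$. The outage probability is
$$P_O=\sup_x\Pr(A\text{ does not decode}).$$

The converses depend on $\mathcal X$ and $r$ through one number. Fix a distribution $\pi$ on $\mathcal X$, and let $\kappa$ bound the $\pi$-mass of every closed ball of radius $r$. Taking $\pi$ uniform gives the following values.

- If $\mathcal X$ is a ball of radius $R>0$ and $r=0$, as in [1], then $\kappa=0$.
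- If $\mathcal X$ is that ball and $r=R/2$, then $\kappa=2^{-D}$.
- If $\mathcal X=\{0,\dots,Q-1\}^D$ with $Q\ge2$ and $r=0$, then $\kappa=Q^{-D}$. We call this the *quantized setting*.

### C. Threat Model

The server is honest but curious, and parties do not collude. We use two privacy measures. The first is differential privacy [16] with one link as the protected record.

**Definition 1 (Worst-case privacy).** A protocol is *$(\epsilon,\delta)$-participation private* if
$$\Pr(V_B\in\mathcal S\mid x,\tau)\le e^\epsilon\Pr(V_B\in\mathcal S\mid x,\tau')+\delta$$
for all $x$, all $B\subseteq[K]$, all events $\mathcal S$, and all patterns $\tau,\tau'$ differing in one link.

**Definition 2 (Network-averaged leakage).** The leakage of a protocol is
$$\Lambda=\sup_x\ \mathrm{TV}\big((\tau,V_A),\,(\tau',V_A)\big),$$
where $\tau'$ is an independent copy of $\tau$, and TV is the total variation distance between the two laws given $x$.

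**Remark 1 (SecCoGC under the full view).** In [1], client $k$ sends $S_k=\sum_j\tau_{k,j}g_{k,j}(x_j+N_j)$, with Gaussian zero-sum keys and $\tau_{k,k}=1$. Choose a decoding vector $c$ and indices $k\ne j$ with $c_kg_{k,j}\ne0$. The statistic $\sum_mc_mS_m-\Sigma(x)$ is zero when all links work. It is almost surely nonzero when only the link from $j$ to $k$ fails. Hence SecCoGC violates Definition 1 for every finite $\epsilon$ and every $\delta<1$. The guarantees in [1] are stated for a weaker notion.

## III. Aggregation with Dummy Packets

We construct one family of protocols for the quantized setting and tune it in Sections IV and V. A relay that missed an update may still send a packet for it. Polynomial keys make a limited number of these dummy contributions undetectable.

### A. Key Generation

Let $\mathbb F$ be a prime field with $|\mathbb F|>KQ$, so that the sum in $\mathbb F^D$ determines $\Sigma(x)$. Client indices are identified with distinct field elements.

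Partition the clients into *batches*. Give each batch $J$ a set $\mathcal R_J\subseteq\bigcap_{j\in J}\mathcal V_j$ of $n$ relays, and fix an integer $h\ge1$. A trusted dealer, as assumed in [1], draws the following independently.

- Keys $N_1,\dots,N_K\in\mathbb F^D$, uniform subject to $\sum_jN_j=0$. Client $j$ receives $N_j$.
- For each batch $J$, a polynomial $P_J$ of degree less than $h$ with uniform coefficients in $\mathbb F^{|J|+D}$. Relay $k\in\mathcal R_J$ receives $P_J(k)$.

The server has no key.

For singleton batches, we choose the sets $\mathcal R_J$ so that every client serves exactly $n$ batches. This is possible for each $n\le s$, because an $s$-regular bipartite graph is a union of $s$ disjoint perfect matchings.

### B. Encoding and Decoding

Client $j$ sends $Y_j=x_j+N_j$ to its relays. For each batch $J$ that it serves, relay $k$ sends a *flag* in $\{0,1\}$ to the server. The flag depends only on the relay's incoming link states and on fresh coins. If the flag is 1, the relay also sends the packet
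$$W_{k,J}=P_J(k)+\sum_{j\in J}\tau_{k,j}\,v_{k,j}\,(e_j,Y_j). \tag{3}$$
Here $e_j$ is a unit vector in $\mathbb F^{|J|}$, and the $v_{k,j}$ are private, independent and uniform in $\mathbb F$.

Suppose $m$ packets of batch $J$ arrive, and stack them as the rows of a matrix $W$. Let $H$ be a full-row-rank matrix whose kernel consists of the evaluations, at the $m$ senders, of scalar polynomials of degree less than $h$. It has $\max(m-h,0)$ rows. The server computes
$$HW=(U_J,\ U_JY_J),\qquad U_J=H\,[\tau_{k,j}v_{k,j}]_{k,j}, \tag{4}$$
where $Y_J$ has rows $Y_j$, $j\in J$.

The batch is *resolved* if the all-one row lies in the row space of $U_J$. In that case (4) gives $\sum_{j\in J}Y_j$. If all batches are resolved, the server adds these sums and obtains $\Sigma(x)$. Otherwise it outputs $\bot$.

### C. Properties

The *ideal packets* are given by (3) with every $\tau_{k,j}$ replaced by 1.

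**Lemma 1 (Dummies are undetectable).** Fix $Y$, $\tau$ and $B\subseteq\mathcal R_J$. Suppose that, for each $j\in J$, at most $h$ relays in $B$ have $\tau_{k,j}=0$. Then $(W_{k,J})_{k\in B}$ has exactly the law of the ideal packets.

**Lemma 2 (Recovery and model privacy).** Fix all link states and flags.

1. If at least $h+|J|$ packets of batch $J$ arrive and their senders satisfy the hypothesis of Lemma 1, then $J$ is resolved except with probability at most $1/(|\mathbb F|-1)$.
2. The law of $V_A$ depends on $x$ only through $\Sigma(x)$. On the event that the output is $\bot$, it does not depend on $x$.
3. The law of a single client's keys and received messages does not depend on $x$.

*Proof.* Both lemmas are proved in Appendix A. ∎

## IV. Worst-Case Privacy Analysis

### A. The Privacy Floor

The idea of the converse is that the server can see whether a message is indispensable for decoding. Privacy therefore forces a relay that missed client $j$ to be indispensable at least $e^{-\epsilon}$ times as often as one that heard $j$. If $\gamma(p+\rho e^\epsilon)\le1$, a full set of relays that all missed $j$ is then as useful as a typical set. But such a set knows nothing about $x_j$.

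**Theorem 1 (Converse).** Consider any $(\epsilon,\delta)$-participation private one-round protocol, and let $\eta=s\delta+2^s\kappa$.

(a) If $\epsilon\le\epsilon^\star$, then
$$1-P_O\le\eta+\frac1{2\sqrt{Kq}}.$$

(b) If $\epsilon>\epsilon^\star$, put $\rho_\epsilon=\dfrac{q}{\gamma(e^\epsilon-1)}\in(0,\rho)$ and $L=\dfrac{\rho(1-\rho_\epsilon)}{p\,\rho_\epsilon}$. Then
$$1-P_O\le2\eta+\sqrt{\frac{L\,e^{s\,d(\rho_\epsilon\|\rho)}}{2Kq}}.$$

*Proof.* See Appendix B. ∎

For exact recovery of real updates, $\eta=s\delta$ in every dimension. More mask power, longer messages and nonlinear coding therefore cannot lower the floor.

**Remark 2 (Conditions on $\delta$ and $D$ are needed).** If each relay forwards each received $Y_j$ with probability $\delta$, the protocol is $(0,\delta)$-private and has $P_O\le Ke^{-s\delta\rho\gamma}$. So there is no floor when $s\delta\gg\ln K$.

There is also no floor for very short updates. If $Y_j$ has $\ell$ bits, a relay can report each bit by $(\epsilon/\ell)$-randomized response, sending uniform bits when it missed $j$. This is $(\epsilon,0)$-private. For $\epsilon\le1$, majority voting succeeds once $s\gg\ell^2\epsilon^{-2}\ln(K\ell)$.

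### B. Attaining the Floor

Use singleton batches, and let relay $k$ raise its flag for client $j$ with probability
$$a_0=\frac1{1+e^\epsilon}\ \text{ if }\tau_{k,j}=0,\qquad a_1=\frac{e^\epsilon}{1+e^\epsilon}\ \text{ if }\tau_{k,j}=1. \tag{5}$$

**Theorem 2 (Achievability).** In the quantized setting, let $\epsilon>\epsilon^\star$ and
$$\Delta=\gamma\rho\,\frac{e^\epsilon-e^{\epsilon^\star}}{1+e^\epsilon}.$$
Let $n$ be an integer with $3/\Delta\le n\le s$, and put $h=\lceil n(a_0+\Delta/3)\rceil$ and $\xi=e^{-2n\Delta^2/9}$. The protocol of Section III with flags (5) is $(\epsilon,\xi)$-participation private, and
$$P_O\le K\Big(2\xi+\frac1{|\mathbb F|-1}\Big).$$
Each client sends the server $n$ flags and at most $n$ packets of $D+1$ field symbols.

**Corollary 1 (Optimal privacy level).** Fix $p,q$ and $c>1$. There are constants $c_0,c_1,c_2>0$ such that the following holds for all large $K$, in the quantized setting with $s\ge c_0\ln K$ and $D\ge2s$. Let $\epsilon_{\rm opt}$ be the infimum of those $\epsilon$ for which some $(\epsilon,K^{-c})$-participation private one-round protocol has $P_O\le1/2$. Then
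$$\epsilon^\star+c_1\sqrt{\frac{\ln K}{s}}\ \le\ \epsilon_{\rm opt}\ \le\ \epsilon^\star+c_2\sqrt{\frac{\ln K}{s}}.$$
The upper bound holds even if $P_O\le K^{-c}$ is required.

*Proof.* Theorem 2 and Corollary 1 are proved in Appendix C. ∎

## V. Network-Averaged Privacy Analysis

Definition 1 protects even very unlikely link patterns. Under Definition 2 the floor disappears, but a different obstruction remains.

The server can test a guess of which relays heard client $j$ by discarding their messages. If the guess is right and the uplink of $j$ is down, decoding must fail. Privacy then requires failure for an independent guess as well. The decoder must thus tolerate neighborhoods in which each message survives with probability $\gamma$, and fail on those in which it survives with probability $\gamma p$.

Let $u^\star\in(\gamma p,\gamma)$ be the unique point at which
$$C:=d(u^\star\|\gamma)=d(u^\star\|\gamma p).$$
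This is the Chernoff information between the two survival laws.

**Theorem 3 (Sharp neighbor threshold).** Fix $p,q,\zeta\in(0,1)$ and let $K\to\infty$.

(a) If $s\le(1-\zeta)\ln K/C$, every one-round protocol satisfies
$$P_O+\Lambda\ge1-\kappa-o(1).$$

(b) If $s\ge(1+\zeta)\ln K/C$, then in the quantized setting a protocol of Section III achieves $P_O+\Lambda\le K^{-\Omega(1)}$ with $O(\log K)$ packets per client. On the cyclic network, $O(1)$ packets of $D+O(\log K)$ field symbols per client suffice.

The implied constants depend only on $p,q,\zeta$.

*Proof.* See Appendix D. ∎

**Remark 3 (Comparison with [1]).** Restricting Definition 2 to one link shows that the laws of $V_A$ given $\tau_{k,j}=0$ and given $\tau_{k,j}=1$ are within total variation $\Lambda/(2p\rho)$. With the other links averaged as in [1], part (b) therefore gives $\epsilon=0$ and $\delta=K^{-\Omega(1)}$. This holds for the full view and for every $D$.

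**Remark 4 (A quadratic penalty).** Without participation privacy, forwarding every masked update gives $P_O\le Kq(1-\rho\gamma)^s$. As $\rho\to0$, about $\ln K/(\gamma\rho)$ neighbors then suffice. A Taylor expansion gives $C\sim\gamma\rho^2/(8q)$, so hiding the pattern takes about $8q\ln K/(\gamma\rho^2)$ neighbors.

## VI. Numerical Illustration

Table II evaluates the formulas. The first row reads the connectivity values in the symmetric experiments of [1] as success probabilities. The entries are large-$K$ limits and do not predict performance at the $K=10$ used there.

**Table II. The privacy floor and the number of neighbors.**

| $\rho$ | $\gamma$ | $\epsilon^\star$ | $s/\ln K$, plain forwarding | $s/\ln K$, pattern hidden |
|---|---|---|---|---|
| 0.9 | 0.7 | 0.39 | 1.01 | 3.44 |
| 0.5 | 0.5 | 1.10 | 3.48 | 28.8 |
| 0.9 | 0.2 | 1.69 | 5.04 | 18.4 |

## VII. Conclusion

For quantized updates, the dimension dependence in the participation guarantees of SecCoGC can be removed, even against the full server view. What remains in a one-round protocol is the cost of tolerating uplink failures: the floor $\epsilon^\star$ in the worst case, and the threshold $\ln K/C$ on average.

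Three questions are left open. We do not know whether the floor can be approached with a bounded number of packets per client. The constants in Corollary 1 do not match. Finally, the test behind Theorem 1 calls the decoder up to $2^s$ times, so it does not settle computational privacy when $s\gg\log K$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $F_j=\{k\in B:\tau_{k,j}=0\}$. Let $\phi_j$ be the interpolating polynomial of least degree with $\phi_j(k)=v_{k,j}$ on $F_j$, taking $\phi_j=0$ if $F_j$ is empty. Its degree is less than $h$. Set
$$v'_{k,j}=v_{k,j}-\phi_j(k),\qquad P'=P_J+\sum_{j\in J}\phi_j\cdot(e_j,Y_j).$$
Since $v'_{k,j}=0$ on $F_j$, the ideal packet of $k\in B$ equals
$$P'(k)+\sum_{j\in J}\tau_{k,j}v'_{k,j}(e_j,Y_j).$$
Condition on all $v_{k,j}$ with $k\in F_j$. Then $P'$ and the remaining $v'_{k,j}$ are fixed translates of independent uniform variables, so they are independent and uniform. The displayed packets therefore have the joint law of (3). ∎

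*Proof of Lemma 2.*

1. The matrix $U_J$ is a function of the packets, so by Lemma 1 we may use ideal packets. Then $U_J$ is uniform with at least $|J|$ rows. It lacks full column rank with probability at most $\sum_{i\ge1}|\mathbb F|^{-i}=1/(|\mathbb F|-1)$.

2. The view is a randomized function of $Y$, and $Y$ is uniform among tuples with sum $\Sigma(x)$. This gives the first claim.

   For the second claim, let $U$ be block diagonal with blocks $U_J$. It is independent of $Y$, its law does not involve $x$, and it determines whether the output is $\bot$. The polynomial keys make each $W$ uniform among the solutions of (4). Hence the view is a randomized function of $(U,UY)$.

   If the output is $\bot$, the all-one row is outside the row space of $U$. So some $w\in\mathbb F^K$ has $Uw=0$ and $\sum_jw_j=1$. For any $y\in\mathbb F^D$, the translation $Y_j\mapsto Y_j+w_jy$ preserves $UY$ and shifts the sum by $y$. Thus the law of $UY$ given $U$ does not depend on $\Sigma(x)$.

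3. A client's own key and received messages involve at most $s+1\le K-1$ of the $N_j$. These are independent and uniform, and independent of the polynomial keys. ∎

## Appendix B: Proof of Theorem 1

In both converses we draw the updates $X_1,\dots,X_K$ independently from $\pi$. Then $\Pr(A\text{ decodes})\ge1-P_O$.

We also use the following bound. A binomial variable $N$ with mean $\mu>0$ has variance at most $\mu$, so
$$\mathbb E(1-N/\mu)^+=\mathbb E(N/\mu-1)^+=\tfrac12\,\mathbb E|N/\mu-1|\le\frac1{2\sqrt\mu}. \tag{6}$$

### A. One Client

**Lemma 3.** Fix $\tau$, $B$ and $j\notin B$. If $\tau_{k,j}=0$ for all $k\in B\cap\mathcal V_j$, then $B$ decodes with probability at most $\kappa$.

*Proof.* By (2), $V_B$ is a function of $\omega$ and $(X_i)_{i\ne j}$. Given these, decoding requires $X_j$ to lie in a fixed ball of radius $r$. ∎

**Lemma 4.** Suppose the protocol is $(\epsilon,\delta)$-participation private, and $\rho'\in[0,1]$ satisfies
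$$\gamma(1-\rho'+\rho'e^\epsilon)\le1. \tag{7}$$
Let $\Pr'_j$ be the law under which $j\notin A$, the links from $j$ to $\mathcal V_j$ are independent $\mathrm{Ber}(\rho')$, and everything else is unchanged. Then $\Pr'_j(A\text{ decodes})\le\eta$.

*Proof.* Condition on $A_0=A\setminus\mathcal V_j$ and on all inter-client links not leaving $j$. For $E\subseteq\mathcal V_j$, let $\mathcal L(E)$ be the event that $A_0\cup E'$ decodes for some $E'\subseteq E$. This event increases with $E$. If $A$ decodes, then $\mathcal L(A\cap\mathcal V_j)$ holds.

Give relay $k\in\mathcal V_j$ the state $z_k=*$ if $k\notin A$, and $z_k=\tau_{k,j}$ otherwise. The states are independent, and equal $*,0,1$ with probabilities $q$, $\gamma(1-\rho')$, $\gamma\rho'$ respectively.

Let $u(z)$ be the probability, over $X$ and $\omega$, of $\mathcal L(\{k:z_k\ne *\})$ in state $z$. This is well defined because $\tau_{k,j}$ affects no message except $M_k$. It suffices to show that $\mathbb E\,u(z)\le\eta$.

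Fix $k$ and all the other states. Let $E=\{i\ne k:z_i\ne *\}$, and write $u_*,u_0,u_1$ for the three possible values of $u$. The event $\mathcal L(E)$ does not involve $M_k$. Hence, for $b\in\{0,1\}$,
$$u_b-u_*=\Pr\big(\mathcal L(E\cup\{k\})\setminus\mathcal L(E)\ \big|\ \tau_{k,j}=b\big)\ge0.$$
For fixed $x$, the event on the right is determined by $V_{A_0\cup E\cup\{k\}}$. Applying Definition 1 and averaging over $x$ gives
$$u_1-u_*\le e^\epsilon(u_0-u_*)+\delta.$$
Together with (7), this yields
$$
\begin{aligned}
qu_*+\gamma(1-\rho')u_0+\gamma\rho'u_1
&\le u_*+\gamma(1-\rho'+\rho'e^\epsilon)(u_0-u_*)+\delta\\
&\le u_0+\delta.
\end{aligned}
$$
So replacing one random state by the constant 0 lowers the mean of $u$ by at most $\delta$. After $s$ replacements,
$$\mathbb E\,u(z)\le u(0,\dots,0)+s\delta.$$
In state $(0,\dots,0)$, Lemma 3 applies to each of the $2^s$ sets $A_0\cup E'$. Thus $u(0,\dots,0)\le2^s\kappa$. ∎

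### B. All Clients

Suppose clients are *marked* independently with probability $\beta$, and that $\Pr(A\text{ decodes}\mid j\text{ marked})\le\eta'$ for every $j$. Let $N$ count the marks, and put $\mu=K\beta$. We have
$$\mathbf 1\{A\text{ decodes}\}\le\mathbf 1\{A\text{ decodes}\}\,N/\mu+(1-N/\mu)^+.$$
Taking expectations and using (6),
$$1-P_O\le\eta'+\frac1{2\sqrt{K\beta}}. \tag{8}$$

*Part (a).* Mark $j$ when $j\notin A$, so $\beta=q$. By (1), condition (7) holds with $\rho'=\rho$. Lemma 4 gives $\eta'=\eta$, and (8) is the claim.

*Part (b).* Take $\rho'=\rho_\epsilon$, which gives equality in (7). Write $P_a$ for the law $\mathrm{Ber}(a)^{\otimes s}$. For $t\in\{0,1\}^s$ of weight $|t|$,
$$\frac{P_\rho(t)}{P_{\rho'}(t)}=e^{-s\,d(\rho'\|\rho)}\,L^{|t|-\rho's}.$$
Since $L>1$, this ratio is at least $\alpha=e^{-s\,d(\rho'\|\rho)}/L$ on the set $\mathcal T=\{t:|t|\ge\lfloor\rho's\rfloor\}$. A binomial median lies between the floor and the ceiling of the mean [17], so $P_{\rho'}(\mathcal T)\ge1/2$.

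Let $t$ be the outgoing link pattern of client $j$. If $j\notin A$ and $t\in\mathcal T$, mark $j$ with probability $\alpha P_{\rho'}(t)/P_\rho(t)$, using a fresh coin. Different marks depend on disjoint sets of links and coins, so they are independent. Moreover,
$$\beta=q\alpha P_{\rho'}(\mathcal T)\ge q\alpha/2.$$
Given that $j$ is marked, the system has law $\Pr'_j(\,\cdot\mid t\in\mathcal T)$. Lemma 4 gives $\eta'=2\eta$, and (8) completes the proof. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (1), a given packet is sent and delivered with probability
$$\gamma(pa_0+\rho a_1)=a_0\gamma(p+\rho e^\epsilon)=a_0+\Delta.$$
Since $n\Delta\ge3$, we have $n(a_0+\Delta/3)\le h\le n(a_0+2\Delta/3)$. Hoeffding's inequality gives
$$\Pr(\mathrm{Bin}(n,a_0)\ge h)\le\xi,\qquad\Pr(\mathrm{Bin}(n,a_0+\Delta)\le h)\le\xi. \tag{9}$$
Call a relay a *dummy for $j$* if it raises its flag for $j$ although $\tau_{k,j}=0$. For every pattern $\tau$, the number of dummies for $j$ is stochastically at most $\mathrm{Bin}(n,a_0)$.

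For privacy it suffices to take $B=[K]$, since the other views are functions of this one. Let $\tau,\tau'$ differ in one link leaving $j$, and condition on $Y$. The batches are then independent, and only the law of batch $\{j\}$ can change.

By (5), each flag vector for this batch is at most $e^\epsilon$ times as likely under $\tau$ as under $\tau'$. Call a flag vector *good* if it has at most $h-1$ dummies under $\tau$. It then has at most $h$ dummies under $\tau'$. Given a good flag vector, Lemma 1 shows that the packets have the same law under both patterns. By (9), the remaining flag vectors have probability at most $\xi$ under $\tau$. Summing over flag vectors and averaging over $Y$ proves $(\epsilon,\xi)$-privacy.

For recovery, (9) shows that, except with probability $2\xi$, a given batch has at most $h$ dummies and at least $h+1$ delivered packets. Lemma 2 and a union bound over the $K$ batches finish the proof. ∎

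*Proof of Corollary 1.* Write $\epsilon=\epsilon^\star+t$. For $0<t\le1$,
$$\Delta=\gamma\rho\,\frac{1-e^{-t}}{1+e^{-\epsilon}}\ge\frac{\gamma\rho t}{4}.$$

For the upper bound, set $c_0=c_2^2=72(c+2)/(\gamma\rho)^2$, $t=c_2\sqrt{\ln K/s}\le1$ and $n=s$. Then $\xi\le K^{-c-2}$, and $n\Delta\ge3$ for large $K$. With $|\mathbb F|>K^{c+2}+1$, Theorem 2 gives $P_O\le3K^{-c-1}\le K^{-c}$.

For the lower bound, note that on $0\le t\le1$ the function $\rho_\epsilon$ is Lipschitz, is bounded away from zero, and equals $\rho$ at $t=0$. Hence $L$ is bounded, and
$$d(\rho_\epsilon\|\rho)\le\frac{(\rho-\rho_\epsilon)^2}{p\rho}\le c_3t^2$$
for some $c_3=c_3(p,q)$. Choose $0<c_1\le c_2$ with $c_3c_1^2\le1/2$, and take $t=c_1\sqrt{\ln K/s}$. Since $D\ge2s$, we have $\eta\le K^{1-c}+2^{-s}=o(1)$. Theorem 1(b) now gives
$$1-P_O\le o(1)+O(K^{-1/4})<\tfrac12$$
for large $K$. This also excludes every smaller $\epsilon$. ∎

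## Appendix D: Proof of Theorem 3

### A. Converse

Each set $\mathcal V_j\cup\{j\}$ meets at most $(s+1)^2$ such sets, counting itself. A greedy choice gives $I\subseteq[K]$ with $|I|\ge K/(s+1)^2$ for which these sets are pairwise disjoint.

Let $\theta=\lfloor u^\star s\rfloor$ and $T_j=\{k\in\mathcal V_j:\tau_{k,j}=1\}$. Call $j$ *critical for $B$* if $j\notin B$ and $|B\cap\mathcal V_j|=\theta$. Let $Z_1$ count the $j\in I$ that are critical for $A$. Let $Z_0$ count the $j\in I$ that are critical for $A\setminus T_j$. By disjointness, both counts are binomial, with means
$$\mu_1=|I|\,q\Pr(\mathrm{Bin}(s,\gamma)=\theta),\qquad\mu_0=|I|\,q\Pr(\mathrm{Bin}(s,\gamma p)=\theta).$$

For $a\in\{\gamma,\gamma p\}$, we have $s\,d(\theta/s\|a)=sC+O(1)$, because $|\theta/s-u^\star|\le1/s$. The standard bound $\Pr(\mathrm{Bin}(s,a)=\theta)\ge e^{-s\,d(\theta/s\|a)}/(s+1)$ then gives
$$\min(\mu_0,\mu_1)\ge K^{\zeta-o(1)}. \tag{10}$$

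Consider the statistic
$$\Phi=\frac1{\mu_0}\sum_{j\in I}\mathbf 1\{j\text{ is critical for }A\setminus T_j\}\ \mathbf 1\{A\setminus T_j\text{ decodes}\}.$$
For fixed $x$, it is a function of $(\tau,V_A)$. Conditioning on $(\tau,A)$ and applying Lemma 3 to each critical term gives
$$\mathbb E\,\Phi\le\kappa\,\mathbb E Z_0/\mu_0=\kappa. \tag{11}$$

Now define $T'_j$, $Z'_0$ and $\Phi'$ from an independent copy $\tau'$, keeping the same view $V_A$. Both $A$ and $A\setminus T'_j$ are independent of $(X,\omega,\tau)$. The latter set contains clients independently, with probability $\gamma p$ inside $\mathcal V_j$ and $\gamma$ outside it. So for every $B$ for which $j$ is critical,
$$\Pr(A\setminus T'_j=B)=\frac{\mu_0}{\mu_1}\Pr(A=B).$$
Multiply by $\Pr(B\text{ decodes})/\mu_0$ and sum over these $B$ and over $j\in I$. With (6), this gives
$$\mathbb E\,\Phi'=\mathbb E\Big[\mathbf 1\{A\text{ decodes}\}\frac{Z_1}{\mu_1}\Big]\ge1-P_O-\frac1{2\sqrt{\mu_1}}.$$
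Since $\Phi'\le Z'_0/\mu_0$, a second use of (6) gives
$$\mathbb E\min(\Phi',1)\ge1-P_O-\frac1{2\sqrt{\mu_1}}-\frac1{2\sqrt{\mu_0}}. \tag{12}$$

The test $\min(\Phi,1)$ takes values in $[0,1]$. Applying Definition 2 for each $x$ and averaging yields
$$\mathbb E\min(\Phi',1)-\mathbb E\min(\Phi,1)\le\Lambda.$$
Combining this with (10)–(12) proves part (a). ∎

### B. Achievability

Choose a constant $\nu\in(0,\zeta/4)$ such that
$$u^\star+\nu<\gamma\qquad\text{and}\qquad(1+\zeta/2)\,d(u^\star+\nu\|\gamma)>C.$$
Set
$$n=\Big\lceil(1+\zeta/2)\frac{\ln K}{C}\Big\rceil,\qquad h=\lfloor u^\star n\rfloor,\qquad b=\lfloor\nu n\rfloor.$$
For large $K$ we have $h,b\ge1$ and $n+b\le s$. Raise every flag, and take $|\mathbb F|>\max(KQ,K^2)$.

On a general network, use singleton batches, so each client sends $n$ packets. On the cyclic network, use intervals of $b$ consecutive clients, with the last interval possibly shorter. Assign to the interval starting at $i+1$ the relays $i-n+1,\dots,i$. These are neighbors of every member of the interval because $n+b\le s$. Each client then serves at most $\lceil n/b\rceil+1=O(1)$ batches.

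Let $\mathcal G$ be the event that, for every batch $J$ and every $j\in J$, at most $h$ relays in $\mathcal R_J\cap A$ missed $j$. Each such count is $\mathrm{Bin}(n,\gamma p)$. The Chernoff bound gives
$$\Pr(\mathcal G^c)\le Ke^{-nC}\le K^{-\zeta/2}.$$

Let $V_A^{\rm id}$ be the view formed from ideal packets. It is independent of $\tau$. Given $Y$ and any $(\tau,A)\in\mathcal G$, the batches are independent, and Lemma 1 shows that $V_A$ and $V_A^{\rm id}$ have the same law. Therefore
$$\mathrm{TV}\big((\tau,V_A),(\tau,V_A^{\rm id})\big)\le K^{-\zeta/2}.$$
The same bound holds with the first coordinate replaced by $\tau'$. Since $(\tau,V_A^{\rm id})$ and $(\tau',V_A^{\rm id})$ have the same law, the triangle inequality gives $\Lambda\le2K^{-\zeta/2}$.

Finally, a batch delivers fewer than $h+b\le(u^\star+\nu)n$ packets with probability at most $e^{-n\,d(u^\star+\nu\|\gamma)}$. By Lemma 2,
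$$P_O\le K^{-\zeta/2}+Ke^{-n\,d(u^\star+\nu\|\gamma)}+\frac K{|\mathbb F|-1}\le K^{-\Omega(1)},$$
where the last step uses the choice of $\nu$. This proves part (b). ∎
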